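# Exact Duality for Infinite Horizon Convex Programs, and Its Limits in Infinite Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Duality is studied for deterministic infinite horizon programs with a given initial state and nonnegative, lower semicontinuous convex stage costs. If the state has dimension $d$, the optimal value is recovered exactly from finite horizon Lagrange multipliers by $d+1$ alternating pairs of limits. No boundedness, coercivity, interior point or transversality assumption is needed, and $d$ pairs do not suffice. For stationary problems the ordinary dual already has no gap in two cases: when the data are convex polynomials, and when the value function satisfies a finite dimensional interiority condition. If the state dimension tends to infinity, however slowly, there are linear programs with no theorem of the alternative whose certificates can be checked by a Borel condition. A closed convex subset of a separable Fréchet space has such a theorem for every countable system of linear inequalities iff it is locally weakly compact.

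**Keywords:** Convex Duality, Infinite Horizon, Value Iteration, Farkas Lemma, Local Compactness, Analytic Sets.

## Introduction

Mitter [1], reporting joint work with S.K. Young, replaces the interior point hypothesis of convex duality by relative continuity and local compactness. His main theorems also require the feasible controls to lie in the span of one weakly compact convex set. This raises two questions. Is compactness of this kind necessary for an exact duality theory of any form? Which problems have enough structure to do without it?

Theorem 6 answers the first question in separable Fréchet spaces. If arbitrary linear inequalities may be imposed on a closed convex set, then the span condition is necessary and sufficient for infeasibility to have Borel certificates.

The main results concern the second question. In an infinite horizon program the span condition may hold at every stage and still fail for the whole path. We show that a finite dimensional state can take its place. A convex problem with state dimension $d$ has an exact dual of depth $d+1$ (Theorem 3), and this depth is sharp. For stationary problems with convex polynomial data, including linear and convex quadratic programs with nonnegative stage cost, the ordinary dual is exact and a finite optimum is attained (Theorem 4). Theorem 5 gives an ordinary dual for general stationary problems under an interiority condition. All three rest on a form of König's lemma in which convexity and bounded dimension replace finite branching (Theorem 1).

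## 1 Notation and Basic Definitions

We write cl, int, ri and aff for closure, interior, relative interior and affine hull. A sum containing the term $+\infty$ is $+\infty$. Standard facts about finite dimensional convex sets are taken from [2].

Let $X,Y$ be finite dimensional and let $\Gamma\subset X\times Y$ be convex and nonempty. Put
$$\Gamma(x)=\{y:(x,y)\in\Gamma\},\qquad \operatorname{dom}\Gamma=\{x:\Gamma(x)\ne\emptyset\}.$$
Let $L(\Gamma)$ be the smallest subspace $M\subset Y$ such that, for some constant $C$,
$$\operatorname{dist}(y,M)\le C(1+|x|)\quad\text{for all }(x,y)\in\Gamma .$$
It exists, being the annihilator of the linear functionals of $y$ that are $O(1+|x|)$ on $\Gamma$. It increases with $\Gamma$.

A set has *closed images* if its image under every linear map is closed. A *polynomial set* is a subset of $\mathbb R^n$ defined by finitely many inequalities $g_i\le0$, where each $g_i$ is a polynomial convex on all of $\mathbb R^n$. A *polynomial cost* equals such a polynomial on a polynomial set and $+\infty$ elsewhere.

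Belousov's theorem states that a convex polynomial which is bounded below on a nonempty polynomial set attains its infimum there [3]. Applying it to $z\mapsto|Az-y|^2$ shows that polynomial sets, and hence their linear images, have closed images.

Let $F\subset\mathbb R^{\mathbb N}$ be the set of right-hand sides for which a given system is solvable. An *exact alternative* for $F$ consists of a Polish space $Y$ of certificates and a Borel set $\mathcal C\subset\mathbb R^{\mathbb N}\times Y$ such that
$$r\notin F\iff (r,y)\in\mathcal C\ \text{ for some }y\in Y .$$
A certificate might be a multiplier, a sequence of approximate multipliers or a sequence of facial reduction steps. Neither linearity nor convexity is required. An exact alternative exists iff the complement of $F$ is analytic, and in particular it exists if $F$ is Borel.

A *tree* $\Theta$ is a set of finite sequences of nonnegative integers that is closed under initial segments. We write $sj$ for the sequence $s$ followed by $j$. The trees form a compact metrizable space. Those with an infinite branch form a complete analytic set, whose complement is not analytic [4, §27]. Suppose that $F$ is analytic and that there is a continuous map $\Theta\mapsto r(\Theta)$ with
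$$r(\Theta)\in F\iff\Theta\text{ has an infinite branch}.\tag{1}$$
Then $F$ is complete analytic and has no exact alternative. Every set $F$ below is analytic, as a projection of a closed subset of a Polish space.

## 2 Continuation Results in Convex Analysis

**Lemma 1.** *Let $\Gamma$ be convex and $x\in\operatorname{dom}\Gamma$. Every subspace contained in $\Gamma(x)-\Gamma(x)$ lies in $L(\Gamma)$. If $x\in\operatorname{int}\operatorname{dom}\Gamma$, or if $\Gamma$ has closed images, then $L(\Gamma)\subset\Gamma(x)-\Gamma(x)$.*

*Proof.* The first statement holds because $\Gamma(x)$ is bounded modulo $L(\Gamma)$.

The set $\Delta=\Gamma(x)-\Gamma(x)$ is convex and symmetric, so $0\in\operatorname{ri}\Delta$ and the recession cone $M$ of $\operatorname{cl}\Delta$ is a subspace. Hence $M\subset\Delta$, and $\Delta$ is bounded modulo $M$.

Let $\Gamma'$ be the closure of the image of $\Gamma$ in $X\times(Y/M)$. Under either hypothesis, $\Gamma'(x)$ is the closure of the image of $\Gamma(x)$. In the interior case this is because $\{x\}\times(Y/M)$ meets the relative interior of the image of $\Gamma$ [2, Theorem 6.6 and Corollary 6.5.1].

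Thus $\Gamma'(x)$ is nonempty and bounded, so $\Gamma'$ has no recession direction $(0,v)$ with $v\neq0$. If $|y'|/(1+|x'|)$ were unbounded on $\Gamma'$, normalization would produce such a direction. Therefore $L(\Gamma)\subset M\subset\Delta$. ∎

Now let $E_0,E_1,\dots$ be affine spaces of dimension at most $n$, each with a chosen origin, and let $G_j\subset E_j\times E_{j+1}$ be convex. Call $z'$ a *successor* of $z$ if $(z,z')\in G_j$. A *chain* is a sequence $(z_j,\dots,z_N)$ of consecutive successors. For $j\le m\le N$ put
$$\Gamma_{j,m,N}=\{(z_j,z_m):(z_j,\dots,z_N)\text{ is a chain}\}.$$
Let $S_j$ be the set of points of $E_j$ at which chains of every finite length begin. All these sets are convex.

When the sets $\Gamma_{j,m,N}$ are nonempty, the subspaces $L(\Gamma_{j,m,N})$ decrease with $N$. Denote their eventual value by $L_{j,m}$. Call $j$ *exceptional* if $L_{j+1,m}\ne L_{j,m}$ for every $m>j$.

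**Theorem 1. (continuation).** *Assume one of the following.*

*(a) For each $m$, some chain $(z_0,\dots,z_m)$ ends in $\operatorname{int}S_m$. In this case put $S_j'=\operatorname{int}S_j$.*

*(b) Every $\Gamma_{j,m,N}$ is nonempty and has closed images. In this case put $S'_j=S_j$.*

*Then at most $n$ indices are exceptional. If $j$ is not exceptional, every point of $S'_j$ has a successor in $S'_{j+1}$. In particular, for all large $j$ every point of $S'_j$ begins an infinite chain.*

*Proof.* Let $j<m\le N$. In case (a), choose $(a_j,a_{j+1})\in G_j$ with $a_{j+1}\in\operatorname{int}S_{j+1}$. In case (b), take for this pair the first two terms of any chain from index $j$ to index $N$. Then
$$\Gamma_{j+1,m,N}(a_{j+1})\subset\Gamma_{j,m,N}(a_j),$$
and Lemma 1 gives $L(\Gamma_{j+1,m,N})\subset L(\Gamma_{j,m,N})$. Consequently
$$L_{0,m}\supset L_{1,m}\supset\dots\supset L_{m,m}.$$
Each exceptional index below $m$ gives a strict inclusion, so there are at most $n$ exceptional indices.

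Let $j$ be nonexceptional. Fix $m>j$ with $L:=L_{j,m}=L_{j+1,m}$, and let $z\in S'_j$.

*Case (a).* Keep the pair $(a_j,a_{j+1})$, and choose a chain $(e_j,\dots,e_m)$ with $e_m\in\operatorname{int}S_m$. Since $z$ is interior, for small $\epsilon>0$ and $\theta=1-2\epsilon$ we can write
$$z=\theta y+\epsilon a_j+\epsilon e_j,\qquad y\in S_j .$$
For each $N\ge m$ choose a chain $y^N$ from $y$ to index $N$. The points $y^N_m$ are bounded modulo $L$, so a subsequence converges modulo $L$. Hence there are an infinite set $\mathcal N$ and a fixed $N'\in\mathcal N$ such that, for all $N\in\mathcal N$,
$$\theta\,(y^{N'}_m-y^N_m)=\epsilon(\ell_N+\delta_N),\qquad \ell_N\in L,\quad e_m+\delta_N\in S_m .$$
For $a\in\operatorname{int}S_{j+1}$ put
$$z'(a)=\theta y^{N'}_{j+1}+\epsilon a+\epsilon e_{j+1}.$$
Given $N\in\mathcal N$, Lemma 1 provides $w,w'\in\Gamma_{j+1,m,N}(a)$ with $w'-w=\ell_N$. Then
$$\theta y^{N'}_m+\epsilon w+\epsilon e_m=\theta y^N_m+\epsilon w'+\epsilon(e_m+\delta_N).$$
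By convexity, a chain leads from $z'(a)$ to the left side, and a chain leads from the right side to index $N$. Thus $z'(a)\in S_{j+1}$. The points $z'(a)$ fill an open set, so they lie in $\operatorname{int}S_{j+1}$. One of them, $z'(a_{j+1})$, is a successor of $z$.

*Case (b).* The images of the sets $\Gamma_{j,m,N}(z)$ in $E_m/L$ are nonempty and decrease with $N$. They are closed, being fibres of closed sets, and they are bounded for large $N$. So there is $y\in\Gamma_{j,m,m}(z)$ which lies in $\Gamma_{j,m,N}(z)+L$ for every $N$. Let $z'$ be the successor of $z$ on a chain from $z$ to $y$.

Fix $N$ and write $y=y^N+\ell$, with $y^N\in\Gamma_{j,m,N}(z)$ and $\ell\in L$. Take $a\in\operatorname{dom}\Gamma_{j+1,m,N}$ and $0<\epsilon<1$. By Lemma 1 there are $w,w'\in\Gamma_{j+1,m,N}(a)$ with $\epsilon(w'-w)=(1-\epsilon)\ell$. Hence
$$(1-\epsilon)y+\epsilon w=(1-\epsilon)y^N+\epsilon w' .$$
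Joining chains as before gives $(1-\epsilon)z'+\epsilon a\in\operatorname{dom}\Gamma_{j+1,m,N}$. This domain is closed, so it contains $z'$. As $N$ is arbitrary, $z'\in S_{j+1}$. ∎

## 3 Duality over an Infinite Horizon

### 3.1 Introduction

In finite dimensions a constraint qualification can be avoided, by the facial reduction of Borwein and Wolkowicz [5] or by Ramana's exact semidefinite dual [6]. In infinite dimensions even linear programs have duality gaps [7]. Recent extensions of Farkas' lemma are given in [8, 9].

Duality for infinite horizon programs was developed by Grinold [10], Weitzman [11], and Romeijn, Smith and Bean [12], under boundedness, interiority or transversality hypotheses. The corresponding issue in dynamic programming is that finite horizon values need not converge to the infinite horizon value (Strauch [13]). Bertsekas [14, 15] obtains convergence from compactness. Without it, value iteration may have to be continued transfinitely (Maitra and Sudderth [16]).

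To my knowledge, no bound on this process in terms of the state dimension was known for convex problems. Counting dimensions to stop an iterated closure is an idea familiar from [5] and from Glaeser [17]. The new ingredient is Theorem 1, which turns equality of dimensions into an infinite path when the feasible sets are unbounded.

The scope of the results can be seen from the system of linear inequalities
$$A_tx_t+B_tu_t+C_tx_{t+1}\le r_t\quad(t\ge0),\qquad x_0=0,\tag{2}$$
where $x_t\in\mathbb R^{d_t}$ and each $u_t$ and $r_t$ is finite dimensional.

**Theorem 2.**

*(1) If the matrices do not depend on $t$, then for every $r=(r_t)$ the system (2) is solvable iff each finite subsystem is solvable. Thus Farkas' lemma holds with finitely supported multipliers.*

*(2) If $\liminf d_t<\infty$, then (2) is solvable iff for every $T$ there is an $R$ such that each finite subsystem has a solution whose first $T$ stages are bounded by $R$. Thus an exact alternative exists.*

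*(3) For every sequence $d_t\to\infty$ there are matrices for which the set of solvable $r$ is complete analytic. Thus no exact alternative exists.*

*Proof.* Parts (1) and (2) follow from Theorem 4 with indicator costs, the condition in (2) being Borel in $r$. Part (3) is proved after Lemma 3. ∎

The bound in (2) cannot be omitted. For example, leave $x_1\in\mathbb R$ free and require $x_{t+1}=x_t\ge t$ for $t\geq1$.

### 3.2 Problem Formulation

Let each $U_t$ be the dual of a normed space, with its weak\* topology. Let
$$c_t:\mathbb R^{d_t}\times U_t\times\mathbb R^{d_{t+1}}\to[0,+\infty]$$
be convex and lower semicontinuous. Dynamics and constraints are expressed by the value $+\infty$. For given $x_0$, the primal problem is
$$P=\inf\sum_{t=0}^\infty c_t(x_t,u_t,x_{t+1}).\tag{3}$$
Convex control problems for linear differential equations on $[0,\infty)$, with state constraints, fit this form with $U_t=L^2(t,t+1)$.

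Define the Hamiltonians
$$H_t(p,q)=\sup_{x,u,y}\,[\langle q,y\rangle-\langle p,x\rangle-c_t(x,u,y)].$$
The *ordinary dual* is
$$D_0=\sup_N\ \sup_{p:\ p_N=0}\Big[-\langle p_0,x_0\rangle-\sum_{t<N}H_t(p_t,p_{t+1})\Big].$$

To strengthen it, take integers $0=T_0<T_1<\dots<T_k$ and positive integers $R_1,\dots,R_k$. Put $\rho_{-1}=|x_0|$, and $\rho_t=R_j$ for $T_{j-1}\le t<T_j$. Let $\bar c_t$ equal $c_t$ where
$$|x|\le\rho_{t-1},\qquad |u|\le\rho_t,\qquad |y|\le\rho_t,$$
and $+\infty$ elsewhere. Let $\bar H_t$ be its Hamiltonian, and set
$$v(T,R)=\sup_{p:\ p_{T_k}=0}\Big[-\langle p_0,x_0\rangle-\sum_{t<T_k}\bar H_t(p_t,p_{t+1})\Big].$$
The *dual of depth $k$* is
$$D_k=\sup_{T_1}\inf_{R_1}\ \sup_{T_2}\inf_{R_2}\cdots\sup_{T_k}\inf_{R_k}\ v(T,R).\tag{4}$$
Each $v(T,R)$ is the value of a finite dimensional concave program. No attainment of the suprema is asserted in this paper.

**Proposition 1.** *The number $v(T,R)$ equals $\inf\sum_{t<T_k}\bar c_t(x_t,u_t,x_{t+1})$. The value $D_1$ is the limit of the finite horizon optimal values, and $D_0\le D_1\le D_2\le\dots\le P$.*

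*Proof.* With $N=T_k$, consider the perturbed value
$$\varphi(e)=\inf\sum_{t<N}\bar c_t(x_t+e_t,u_t,x_{t+1}).\tag{5}$$
It is nonnegative and convex, and its sublevel sets are projections of compact sets. Hence $\varphi(0)=\varphi^{**}(0)$. Taking $x_t+e_t$ as independent variables gives $\varphi^{**}(0)=v(T,R)$.

The same calculation with $c_t$ in place of $\bar c_t$ gives the inner supremum in $D_0$. The description of $D_1$ and the inequality $D_0\le D_1$ follow.

Adding stages cannot lower the cost, so $D_k\le D_{k+1}$. Finally, given an infinite path, each $R_j$ can be chosen to bound that path up to time $T_j$. This proves $D_k\le P$. ∎

Fix a budget $\alpha\ge0$ and add the remaining budget to the state, writing $z_t=(x_t,b_t)$. A segment of path is *admissible* if
$$0\le b_{s+1}\le b_s-c_s(x_s,u_s,x_{s+1})$$
at each of its stages. An infinite admissible path from $z_0=(x_0,\alpha)$ has cost at most $\alpha$.

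Let $W^0_t$ be the set of admissible paths from $z_0$ up to time $t$, with the product topology. Writing $|t$ for restriction to the first $t$ stages, define
$$W^{k+1}_t=\bigcap_{T>t}\operatorname{cl}\,(W^k_T|t).$$

**Lemma 2.** *The sets $W^k_t$ are closed and convex. They satisfy $W^{k+1}_t\subset W^k_t$, and $W^k_T|t\subset W^k_t$ for $T>t$. If $D_{k+1}<\alpha$, then $W^k_t\ne\emptyset$ for all $t\ge1$.*

*Proof.* Closedness and convexity are immediate, as is the restriction property for $k=0$. Suppose that property holds for $k$. Then the sets $\operatorname{cl}(W^k_T|t)$ lie in $W^k_t$ and decrease with $T$. By continuity of restriction,
$$W^{k+1}_T|t\subset\operatorname{cl}(W^k_{T'}|t)\quad\text{for all }T'>T,$$
which gives the property for $k+1$.

Now suppose $W^k_{T_1}=\emptyset$ for some $T_1\geq 1$. Once $T_1,R_1,\dots,T_j,R_j$ are chosen, let $Q_j$ be the compact set of admissible paths up to $T_j$ that obey these bounds. We arrange that $Q_j$ misses $W^{k+1-j}_{T_j}$, which is true for $j=1$.

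If this is true for some $j\le k$, compactness gives $T_{j+1}>T_j$ such that $Q_j$ misses $W^{k-j}_{T_{j+1}}|T_j$. Then $Q_{j+1}$ misses $W^{k-j}_{T_{j+1}}$, whatever $R_{j+1}$ is. At the end $Q_{k+1}$ is empty, so $v(T,R)\ge\alpha$. Hence $D_{k+1}\ge\alpha$. ∎

### 3.3 Duality Theorems for Finite Dimensional States

**Theorem 3. (exact duality).** *If $d=\liminf d_t$ is finite, then $P=D_{d+1}$.*

*Proof.* Let $D_{d+1}<\alpha'<\alpha<\infty$. We show that $P\le\alpha$.

Let $Z^k_t$ be the convex set of final states $z_t$ of paths in $W^k_t$, formed with budget $\alpha$. Adding a number $\tau\in[0,\alpha-\alpha']$ to $b_1,b_2,\dots$ sends admissible paths with budget $\alpha'$ to admissible paths with budget $\alpha$. This map is continuous and commutes with restriction, so it respects all the sets $W^k_t$. By Lemma 2, for each $t\ge1$ the set $Z^d_t$ therefore contains a nondegenerate segment parallel to the budget axis.

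At each of the infinitely many times $t\ge1$ with $d_t=d$, we have
$$1\le\dim Z^d_t\le\dim Z_t^{d-1}\le\dots\le\dim Z^0_t\le d+1 .$$
So one of the following two cases holds along an infinite sequence of such times $t_0<t_1<\cdots$.

*Case 1: $\dim Z^d_{t_j}=1$ for all $j$.* All points of $Z^d_{t_j}$ have the same $x$-coordinate $\bar x_j$. By Lemma 2, a path in $W^d_{t_N}$ passes through $\bar x_0,\dots,\bar x_N$.

Consider the infimal cost of going from $x_0$ to $\bar x_0$, and from each $\bar x_j$ to $\bar x_{j+1}$, over the corresponding time intervals. The partial sums of these numbers are at most $\alpha$. Joining nearly optimal segments, with summable errors, gives $P\le\alpha$.

*Case 2: for one $k<d$, $\dim Z^{k+1}_{t_j}=\dim Z^k_{t_j}$ for all $j$.* Put $E_j=\operatorname{aff}Z^k_{t_j}$. Let $G_j$ consist of the pairs in $E_j\times E_{j+1}$ joined by an admissible segment from time $t_j$ to time $t_{j+1}$.

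Each path in $W^k_{t_N}$ gives a chain from index $0$ to index $N$. By the definition of $W^{k+1}$,
$$Z^{k+1}_{t_j}\subset\operatorname{cl}\operatorname{dom}\Gamma_{j,j,N}\qquad(N>j).$$
The nonempty set $\operatorname{ri}Z^{k+1}_{t_j}$ is open in $E_j$, and a convex set has the same interior as its closure. Hence
$$\operatorname{ri}Z^{k+1}_{t_j}\subset\operatorname{int}S_j .$$
Each point of the set on the left ends a path in $W^k_{t_j}$, and therefore ends a chain from index $0$. So hypothesis (a) of Theorem 1 holds.

For large $j$, such a point begins an infinite chain. It is also reached by an admissible path from $z_0$. Thus $P\le\alpha$. ∎

Call the problem *stationary* if the spaces do not depend on $t$ and $c_t=\gamma^tc$, with $0<\gamma\le1$. Let $J^*(x_0)=P$ be its value function and let
$$(\mathcal BJ)(x)=\inf_{u,y}\,[c(x,u,y)+\gamma J(y)]$$
be the Bellman operator. Put $J^0=0$ and $J^{k+1}=\sup_{n\ge1}\mathcal B^nJ^k$. Thus $J^1$ is the limit of value iteration, and $J^{k+1}$ is the limit of value iteration restarted from $J^k$.

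**Corollary 1.** *For a stationary problem with state space $\mathbb R^d$, $J^{d+1}=J^*$ everywhere.*

*Proof.* Since $\mathcal B$ is monotone and $\mathcal BJ^*=J^*$, we have $J^k\le J^*$.

Suppose $J^k(x_0)<\alpha$. For each $T_1$ there is a path up to $T_1$ whose cost plus $\gamma^{T_1}J^{k-1}(x_{T_1})$ is less than $\alpha$. Let $R_1$ bound this path, and repeat from $x_{T_1}$. This gives $D_k\le J^k(x_0)$, and Theorem 3 applies. ∎

**Proposition 2. (sharpness).** *For each $d\ge1$ there is a stationary second-order cone program with state space $\mathbb R^d$ such that $D_d=J^d(x_0)=0$ and $P=2$.*

*Proof.* Take $x_0=0$ and $\gamma=1/2$. The control is $u=(w,\sigma)\in[0,\infty)^d\times[0,1]$ and the cost is $\sigma$. With superscripts denoting coordinates, the constraints are $x,y\in[0,1]^d$ and
$$y^1\ge2x^1,\qquad y^{i-1}w^{i-1}\ge\big[(2x^i-y^i)_+\big]^2\quad(2\le i\le d),\qquad y^dw^d\ge(1-\sigma)^2 .$$

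On an infinite feasible path the first coordinate at least doubles at each step and stays bounded, so it vanishes identically. The second coordinate must then double, so it vanishes too, and so on. The last constraint forces $\sigma=1$ at every stage. The zero path with $\sigma=1$ is feasible, so $P=2$.

Now let $T_1<\dots<T_d$ be announced one at a time. For $T_{j-1}<t\le T_j$, give coordinate $d+1-j$ of $x_t$ the value $2^{t-T_j}$. Set the coordinates of smaller index to $0$ and those of larger index to $1$.

In this period $y^i\ge2x^i$ for $i\le d+1-j$, while $y^{i-1}>0$ for the remaining $i$. Also $y^d>0$. So all constraints hold with $\sigma=0$ and suitable $w$. This part of the path does not depend on later announcements. Hence $D_d=J^d(0)=0$. ∎

For $d=1$ this is a variant of a known example of the failure of value iteration; see [18].

**Theorem 4. (polynomial data).** *Let the $U_t$ be finite dimensional and the $c_t$ nonnegative polynomial costs.*

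*(1) If $\liminf d_t<\infty$, then $P=D_2$.*

*(2) Suppose that $c_t(x,u,y)=\gamma^tc(x,u,y,r_t)$, where $c$ is a fixed nonnegative polynomial cost in all four variables, $0<\gamma\le1$, and $(r_t)$ is any sequence. Then $P=D_0$, and the infimum (3) is attained if it is finite.*

*Proof.* (1) Let $D_2<\alpha$. Choose times $t_0<t_1<\cdots$ at which $d_t$ is bounded. Let $E_j=\mathbb R^{d_{t_j}+1}$, and let $G_j$ consist of the pairs joined by an admissible segment.

The sets $\Gamma_{j,m,N}$ are linear images of polynomial sets, and they are nonempty by Lemma 2. So Theorem 1(b) applies.

By Lemma 2 there is a path in $W^1_{t_j}$ for every $j$. The sets $W^0_T|t_j$ are closed, so this path has admissible extensions of every length. It therefore ends in $S_j$. For large $j$ it has an infinite extension, and $P\le\alpha$.

(2) Form (5) with $c_t$ in place of $\bar c_t$. By Belousov's theorem its epigraph is a linear image of a polynomial set, and so it is closed. Hence $D_0=D_1$. We may assume that this value is finite.

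Let $G_t$ consist of the pairs $((x,b),(y,b'))$ such that, for some $u$,
$$0\le\gamma b'\le b-c(x,u,y,r_t).\tag{6}$$
The finite horizon infima are attained, so $(x_0,D_1)\in S_0$. Theorem 1(b) again applies.

Regard $r_j,\dots,r_{N-1}$ as variables, and consider the resulting relation between $(z_j,r_j,\dots,r_{N-1})$ and $z_m$. It has closed images and depends only on $m-j$ and $N-j$. Every fibre of $\Gamma_{j,m,N}$ is one of its fibres.

By Lemma 1, for either relation the subspace $L$ is the largest subspace in the difference set of any nonempty fibre. So the two relations have the same $L$, and $L_{j,m}$ depends only on $m-j$.

Thus either every index is exceptional or none is. By Theorem 1, none is. An infinite chain therefore starts at $(x_0,D_1)$, and by (6) the corresponding path has cost at most $D_1$. ∎

**Corollary 2.** *Consider $x_{t+1}=Ax_t+Bu_t$ subject to $(x_t,u_t)\in\Omega$, where $\Omega$ is a polynomial set, for instance an unbounded polyhedron. If the constraints can be met from $x_0$ for every finite number of steps, they can be met forever. The set of such $x_0$ is closed.*

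*Proof.* Apply Theorem 4(2) to the indicator cost. The set in question is an intersection of linear images of polynomial sets. ∎

For general stationary problems, a condition on a single transition gives the ordinary dual. The condition holds automatically when $J^*$ is finite everywhere.

**Theorem 5.** *Let the problem be stationary. Suppose that $c(a,u,a')<\infty$ for some $a$, $u$ and some $a'\in\operatorname{int}\operatorname{dom}J^*$. Then $P=D_0=J^1(x_0)$ for every $x_0\in\operatorname{int}\operatorname{dom}J^*$.*

*Proof.* Put $O=\operatorname{int}\operatorname{dom}J^*$. Any $x\in O$ can be written as $\epsilon a+(1-\epsilon)y$ with $0<\epsilon<1$ and $y\in\operatorname{dom}J^*$. The point $y$ has a transition of finite cost to some $y'\in\operatorname{dom}J^*$. So $x$ has one to $\epsilon a'+(1-\epsilon)y'\in O$. We obtain a path $x_0,x_1,\dots$ in $O$ with finite stage costs.

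Use the relation (6), without $r_t$. Then
$$\operatorname{int}S_j=\{(x,b):x\in\operatorname{int}\operatorname{dom}J^1,\ b>J^1(x)\}.$$
Since $J^1\le J^*$, initial segments of the path just constructed, with large budgets, verify hypothesis (a) of Theorem 1.

Neither $G_j$ nor $S_j$ depends on $j$, so the successor property holds at every index. An infinite chain thus starts at $(x_0,b)$ whenever $b>J^1(x_0)$. This proves $P=J^1(x_0)=D_1$.

Finally, form (5) with $c_t$ in place of $\bar c_t$. Since each $x_t$ lies in $O$, this function is finite when one $e_t$ is small and the others vanish. By convexity it is finite, and hence continuous, near $0$. So $D_0=D_1$. ∎

**Remark.** *Costs with values in $(-\infty,+\infty]$ can be handled when the objective is the upper limit of the partial sums. The value is less than $\alpha$ iff, for some $\alpha'<\alpha$ and some $n$, there is a path whose partial sums are at most $\alpha'$ from time $n$ on. This is a feasibility problem with one more state variable, and Theorem 3 decides it at depth $d+2$.*

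### 3.4 Problems with No Exact Alternative

The constructions below use the classical coding by trees. Related uses of it occur in infinite matching theory [19] and in Kaufman's work on norm attaining functionals in nonreflexive spaces [20].

**Lemma 3.** *Let $\Theta$ be a tree. Consider real variables $m_s,h_s$, indexed by all finite sequences $s$, and the inequalities*
$$m_\emptyset\ge1,\qquad 0\le m_s\le\mathbf 1_\Theta(s),\qquad n\Big(m_s-\sum_{j<n}m_{sj}\Big)\le h_s\quad(n\ge1).\tag{7}$$
*The system is solvable iff $\Theta$ has an infinite branch. A solution remains a solution when the $h_s$ are increased.*

*Proof.* If $m_s>0$, the last inequality with $n$ large forces $m_{sj}>0$ for some $j$. Starting from $\emptyset$, we obtain a branch of $\Theta$.

Conversely, let $m$ be the indicator of a branch. Take $h_s=j$ if $sj$ is on the branch, and $h_s=0$ if $s$ is off it. The last statement is clear. ∎

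For nonempty $\Theta$, every finite subsystem of (7) is solvable. With zero cost, the dual with finitely supported multipliers therefore has value $0$. So the absence of a duality gap is itself a non-Borel property of the right-hand side.

*Proof of Theorem 2(3).* Enumerate the variables of (7), and put $n(t)=\min\{t,\min_{s\ge t}d_s\}$. This is nondecreasing and tends to infinity. Let the first $n(t)$ coordinates of $x_t$ hold the first $n(t)$ variables, and require them to be copied into $x_{t+1}$.

Each inequality of (7) involves finitely many variables. Impose the inequalities at distinct stages, each late enough for its variables to be present. The matrices do not depend on $\Theta$, and (1) holds. ∎

The restriction to deterministic problems is also essential.

**Proposition 3.** *Let a coin be tossed at each stage, and let $\omega$ denote the history of tosses. Consider a state $(m,h)\in\mathbb R^2$, starting at $(1,1)$, and a control $(a,w)$ depending on $\omega$. The next state is $(m-a,\,h-m)$ after outcome $0$, and $(a,w)$ after outcome $1$. The set of $(r_\omega)$ for which the constraints*
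$$h\ge0,\qquad 0\le a\le m,\qquad a\le r_\omega$$
*can be met at every history is complete analytic.*

*Proof.* By prefixing $0$ to every sequence, we may restrict attention to trees whose branches all begin with $0$. Identify the history $0^{s_1}1\cdots0^{s_l}1\,0^n$ with the pair $(s,n)$, and put $r_\omega=\mathbf 1_\Theta(sn)$.

Suppose $m>0$ at $(s,0)$. Along the histories $(s,n)$, the constraint $h\ge0$ makes the values of $m$ summable. So $a>0$ at one of them. Then $sn\in\Theta$ and $m>0$ at $(sn,0)$. Repeating this produces a branch.

Conversely, given a branch, take $a=1$ at $(s,n)$ when $sn$ is on the branch, and let $w$ be one more than the next entry of the branch. Take $a=w=0$ elsewhere. All constraints hold. ∎

We can now settle the role of the compactness hypothesis in [1, Theorem 9], which appears as condition (2) below.

**Theorem 6.** *Let $C$ be a nonempty closed convex subset of a separable Fréchet space $U$. For continuous linear $\Lambda:U\to\mathbb R^{\mathbb N}$ put*
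$$F(\Lambda)=\{r:\Lambda u\le r\text{ for some }u\in C\}.$$
*The following are equivalent:*

*(1) $C\cap V$ is weakly compact for some neighborhood $V$ of some point of $C$;*

*(2) $C\subset\operatorname{span}K$ for some weakly compact convex $K$;*

*(3) $F(\Lambda)$ is a countable union of closed sets for every $\Lambda$;*

*(4) $F(\Lambda)$ has an exact alternative for every $\Lambda$.*

*If these conditions fail, $F(\Lambda)$ is complete analytic for some $\Lambda$.*

*Proof.* (1) ⇒ (2). Shrink $V$ to a closed convex neighborhood and take $K=C\cap V$.

(2) ⇒ (3). Replace $K$ by the convex hull of $K\cup-K$, which is again weakly compact. Then $F(\Lambda)$ is the union of the closed sets $\Lambda(C\cap nK)+[0,\infty)^{\mathbb N}$.

(3) ⇒ (4). The set $F(\Lambda)$ is Borel.

It remains to construct a complete analytic $F(\Lambda)$ when condition (1) fails. We may assume $0\in C$.

*Case 1: some bounded closed convex $C_0\subset C$ is not weakly compact.* The space $U$ is a closed subspace of a product of Banach spaces. By Tychonoff's theorem, some coordinate map $\pi:U\to E$ sends $C_0$ to a set that is not relatively weakly compact.

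A bounded subset of a Banach space that is not relatively weakly compact contains a basic sequence $(e_n)$ with $f(e_n)\ge1$ for some $f\in E^*$. This follows from the Kadec–Pełczyński and Eberlein–Šmulian theorems [21, §§1.5–1.6].

Write $e_n=\pi u_n$ with $u_n\in C_0$. Extend the coefficient functionals of $(e_n)$ to $E$, and let $m_n$ be their compositions with $\pi$. Let $C'$ be the closed convex hull of the $u_n$.

For $u\in C'$ we have $m_n(u)\ge0$, $\sum m_n(u)\le1$ and $\pi u=\sum m_n(u)e_n$. Moreover
$$f\Big(\pi u-\sum_{n\le l}m_n(u)e_n\Big)\ge1-\sum_{n\le l}m_n(u),$$
since this continuous affine inequality holds at each $u_n$. Letting $l\to\infty$ gives $\sum m_n(u)=1$. Every probability vector $(\lambda_n)$ arises in this way, because $\sum\lambda_nu_n$ converges in $U$.

Reindex the $m_n$ by finite sequences. By separability, $C'$ is a countable intersection of closed half-spaces. To their inequalities add
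$$m_\emptyset(u)\le\tfrac12,\qquad \sum_{j<n}m_{sj}(u)\le\tfrac12m_s(u),\qquad m_s(u)\le\mathbf 1_\Theta(s).$$
The sequences of length $l$ then carry mass at most $2^{-l-1}$. The total mass is $1$, so $m_\emptyset=\frac12$ and $\sum_jm_{sj}=\frac12m_s$ for every $s$. This yields a branch of $\Theta$.

Conversely, a branch gives a solution, with mass $2^{-l-1}$ on its term of length $l$. This proves the equivalence (1) of Section 1.

*Case 2: every bounded closed convex subset of $C$ is weakly compact.* Then $C\cap V$ is unbounded for every closed convex $0$-neighborhood $V$. So some continuous functional is unbounded above on it.

We use a construction in the manner of Eidelheit [22]. Choose a base $V_1\supset V_2\supset\cdots$ of closed, convex, symmetric $0$-neighborhoods, together with functionals $f_k$, such that $f_k$ is unbounded above on $C\cap V_k$ and $|f_k|\le1$ on $V_{k+1}$. Given any real sequence $(h_k)$, choose $u_k\in C\cap V_k$ successively so that
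$$f_k\Big(\sum_{j\le k}2^{-j}u_j\Big)\ge h_k+1 .$$
Then $u=\sum2^{-j}u_j$ converges to a point of $C$, and $f_k(u)\ge h_k$ for all $k$.

Reindex the $f_k$ by finite sequences and substitute $h_s=f_s(u)$ in (7). By Lemma 3, the resulting system has a solution $(m,u)$ with $u\in C$ iff $\Theta$ has a branch.

Finally we eliminate $m$. It ranges over a compact cube, so for fixed $u$ the system is solvable iff all its finite subsystems are. By Farkas' lemma, this holds iff $u$ satisfies every finite nonnegative combination of the inequalities in which $m$ cancels. Rational combinations suffice, since the coefficients of $m$ are rational.

These combinations form a countable system $\Lambda u\le r(\Theta)$, with $\Lambda$ fixed and $r$ continuous. Again the equivalence (1) of Section 1 holds. ∎
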